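# AN AVERAGED RELAXED PROJECTION AND A SHARP CONDITION ON THE NUMBER OF INNER STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient projection method for a convex function with $L$-Lipschitz gradient on a level set $\{c\le 0\}$ in a Hilbert space. The $k$th projection is replaced by an inner loop that evaluates $c$ and a subgradient at $m_k$ points. We assume that a solution exists, that Slater's condition holds, and that $\partial c$ satisfies a uniform Hölder condition of order $\nu\in[0,1)$, where $\nu=0$ covers nonsmooth Lipschitz functions. The stepsizes $\gamma_k<2/L$ are nonincreasing and nonsummable, and $m_k$ is nondecreasing. By linearizing $c$ at an average of past iterates, we obtain weak convergence whenever $\sum_k(\gamma_k^2k^{-2\nu}m_k^{-1-3\nu})^{1/(1-\nu)}<\infty$. In infinite dimensions this condition is also necessary. If it fails, every deterministic inner loop that subtracts a nonnegative combination of the computed subgradients from the gradient step has unbounded iterates on some problem of the class. In this sense, a constant stepsize and one halfspace per iteration suffice exactly when $\nu>1/3$. We give applications to monotone variational inequalities, the outer approximation method and inconsistent split feasibility problems.

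**Keywords.** Gradient projection method; Relaxed projection; Outer approximation; Variational inequality; Split feasibility problem.

## 1. Introduction

Throughout the paper, $\mathscr H$ is a real Hilbert space, $c:\mathscr H\to\mathbb R$ is a continuous convex function, and $C=\{x\in\mathscr H:c(x)\le0\}$.

Given $f:\mathscr H\to\mathscr H$, the variational inequality asks for $x^*\in C$ with
$$\langle f(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
When $f$ is the gradient of a convex function $F$, this is the problem
$$\min_{x\in C}F(x).\tag{1.2}$$
If $\nabla F$ is $L$-Lipschitz continuous and a solution exists, the gradient projection method
$$y^k=x^k-\gamma_k\nabla F(x^k),\qquad x^{k+1}=P_C(y^k)\tag{1.3}$$
converges weakly for every constant stepsize in $(0,2/L)$.

The metric projection $P_C$ is rarely explicit. However, a point $w$ and a subgradient $\xi\in\partial c(w)$ give a halfspace
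$$T(w)=\{x\in\mathscr H:c(w)+\langle\xi,x-w\rangle\le0\}\supset C,\tag{1.4}$$
and the projection onto it is explicit. Fukushima [1] replaced $C$ by $T(x^k)$. Barlaud et al. [2] approximated $P_C(y^k)$ by an inner loop of Haugazeau type [3], which uses one halfspace (1.4) per step. Their method converges when the projection errors are summable [4].

Dong, Ke, He and Qin [5] ran this method with a constant stepsize and saw that the inner loop often stopped after one step. They asked whether the gradient projection method converges with a single inner step [5, Question 1], which amounts to replacing $C$ by $T(y^k)$. They obtained convergence in finite dimensions, under strong monotonicity and a vanishing stepsize parameter.

Vanishing stepsizes also appear in other work on relaxed projections; see, e.g., [6, 7, 8, 9]. When $\nabla c$ is Lipschitz continuous, He and Wu [10] avoid them by a stepsize rule that depends on $c$. For such constraints, Zhang and Lan [11] and Wu, Luo and Ouyang [12] give methods with optimal complexity bounds for finding approximate solutions. These results do not determine how many halfspaces are needed for the iteration (1.3) to converge with a prescribed stepsize.

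In this paper, we determine that number. Suppose that Slater's condition holds and that $\partial c$ satisfies a uniform Hölder condition of order $\nu\in[0,1)$. Let $\gamma_k<2/L$ be nonincreasing and nonsummable, and let the number $m_k$ of inner steps be nondecreasing. The decisive condition is
$$\sum_{k=1}^\infty\left(\frac{\gamma_k^2}{k^{2\nu}\,m_k^{1+3\nu}}\right)^{1/(1-\nu)}<\infty.\tag{1.5}$$
We give an explicit algorithm that converges weakly on every solvable problem under (1.5). It needs neither $\nu$, nor the Hölder constant, nor a Slater point or a Lagrange multiplier. Conversely, suppose that (1.5) fails and $\mathscr H$ is infinite-dimensional. Then no deterministic inner loop that subtracts a nonnegative combination of the computed subgradients from $y^k$ keeps the iterates bounded on all such problems. This holds even if the loop stores every halfspace it has ever computed.

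The case of a constant stepsize and $m_k=1$ answers the question of [5] for all rules of this type. The halfspace $T(y^k)$ fails already on the real line. A different halfspace works whenever $\nu>1/3$. In infinite dimensions, no rule works for the whole class when $\nu\le1/3$.

Several ingredients come from earlier work. The averaging is that of accelerated gradient methods [13], and constraints are linearized at averaged points in [11]. Our inner loop is a Halpern iteration [14], with weights similar to those of gradient sliding [15]. To pass from the averages to the iterates, we adapt an energy argument of Attouch and Peypouquet [16]. The exponent $1+3\nu$ and the adversarial choice of orthogonal directions come from the complexity theory of Hölder smooth minimization [17, 18, 19]. Our contributions are the convergence of the unaveraged iterates with stepsizes unrelated to the constants of $c$, and the exact criterion (1.5), including its borderline cases.

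The rest of the paper is arranged as follows. Section 2 collects the assumptions and some lemmas. Section 3 shows why the known halfspaces fail and formulates the question. Section 4 presents the algorithm and proves its convergence. Section 5 proves that (1.5) is necessary. Section 6 contains applications, and Section 7 concludes.

## 2. Preliminaries and Assumptions

We write $\rightharpoonup$ for weak convergence and put $c_+=\max\{c,0\}$. For a nonempty closed convex set $K$, the point $z=P_K(y)$ is characterized by
$$z\in K,\qquad\langle y-z,u-z\rangle\le0\quad\text{for all }u\in K.\tag{2.1}$$
For the halfspace (1.4),
$$P_{T(w)}(y)=y-\frac{\max\{c(w)+\langle\xi,y-w\rangle,0\}}{\|\xi\|^2}\,\xi .\tag{2.2}$$
If $\xi=0$ and $C\neq\emptyset$, then $T(w)=\mathscr H$ and the correction is zero.

**Lemma 2.1.** [20] *Let $F$ be convex with $L$-Lipschitz gradient. Then, for all $x,z,u\in\mathscr H$,*
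$$\langle\nabla F(x)-\nabla F(u),x-u\rangle\ge\tfrac1L\|\nabla F(x)-\nabla F(u)\|^2,\tag{2.3}$$
$$\langle\nabla F(x),z-u\rangle\ge F(z)-F(u)-\tfrac L2\|z-x\|^2.\tag{2.4}$$

**Lemma 2.2.** [20] *Let $\Omega\subset\mathscr H$ be nonempty. Suppose that $\lim_k\|x^k-u\|$ exists for each $u\in\Omega$ and that all weak sequential cluster points of $\{x^k\}$ lie in $\Omega$. Then $\{x^k\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.3.** [20] *Let $a_k,b_k,\varepsilon_k\ge0$, $\sum_k\varepsilon_k<\infty$, and $a_{k+1}\le a_k-b_k+\varepsilon_k$ for all large $k$. Then $\{a_k\}$ converges and $\sum_kb_k<\infty$.*

**Lemma 2.4.** (Abel–Dini [21]) *Let $a_j>0$ and $S_j=a_1+\dots+a_j\to\infty$. Then $\sum_ja_j/S_j=\infty$, while $\sum_ja_j/S_j^r<\infty$ for every $r>1$.*

We use the following assumptions.

**Assumption 2.5.** There is a point $\hat x$ with $c(\hat x)<0$. Moreover, for some $\nu\in[0,1)$ and $L_c>0$,
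$$\|\xi-\xi'\|\le L_c\big(\|x-x'\|^\nu+\|x-x'\|\big)\quad\text{for all }x,x'\in\mathscr H,\ \xi\in\partial c(x),\ \xi'\in\partial c(x'),\tag{2.5}$$
where $0^0=1$.

Condition (2.5) holds with $\nu=0$ if $c$ is Lipschitz continuous. It holds with a given $\nu>0$ if $\nabla c$ is $\nu$-Hölder continuous, and with every $\nu$ if $\nabla c$ is Lipschitz continuous. By the subgradient inequality at $v$, it implies
$$c(v)\le c(w)+\langle\xi,v-w\rangle+L_c\big(\|v-w\|^{1+\nu}+\|v-w\|^2\big),\qquad\xi\in\partial c(w).\tag{2.6}$$

**Assumption 2.6.** The function $F:\mathscr H\to\mathbb R$ is convex, $\nabla F$ is $L$-Lipschitz continuous, and the solution set $\Omega$ of (1.2) is nonempty. We denote the optimal value by $F^*$.

**Assumption 2.7.** The positive sequence $\{\gamma_k\}$ is nonincreasing, $\gamma_0<2/L$, and $\sum_k\gamma_k=\infty$. The sequence $\{m_k\}$ of positive integers is nondecreasing.

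We put $\Gamma_0=0$ and, for $k\ge1$,
$$\Gamma_k=\sum_{l<k}\gamma_l,\qquad \beta_k=\frac{\gamma_k}{k^\nu m_k^{(1+3\nu)/2}},\qquad q=\frac2{1-\nu}.$$
Thus (1.5) reads $\sum_k\beta_k^q<\infty$.

**Lemma 2.8.** *Let $c(\hat x)<0$ and $\eta(x)=c_+(x)/|c(\hat x)|$.*

(i) *For every $x$, the point $(x+\eta(x)\hat x)/(1+\eta(x))$ lies in $C$. In particular, $\operatorname{dist}(x,C)\le\eta(x)\|x-\hat x\|$.*

(ii) *If $x^*$ solves* (1.1), *there is $\lambda\ge1$ such that $\langle f(x^*),x-x^*\rangle+\lambda c_+(x)\ge c_+(x)$ for all $x\in\mathscr H$.*

*Proof.* Part (i) follows from the convexity of $c$. For (ii), insert the point from (i) into (1.1) and take $\lambda=1+\langle f(x^*),\hat x-x^*\rangle/|c(\hat x)|$. □

## 3. Motivations

With a constant stepsize $\gamma$, neither $T(y^k)$ nor $T(x^k)$ can replace $C$ in general, even when $c$ is quadratic.

**Example 3.1.** Let $\mathscr H=\mathbb R$, $F(x)=-x$ and $c(x)=x^2-1$. Near the solution $1$, the iteration $x^{k+1}=P_{T(y^k)}(y^k)$ of [5] is
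$$x^{k+1}=\frac12\Big(x^k+\gamma+\frac1{x^k+\gamma}\Big).$$
The right-hand side is continuous and exceeds $1$ at $x^k=1$. Hence no orbit converges to the solution, whatever the value of $\gamma>0$.

**Example 3.2.** Let $\mathscr H=\mathbb R^2$, $F(s,t)=t$ and $c(s,t)=as^2/2-t$ with $a>2/\gamma$. Near the solution $(0,0)$, Fukushima's iteration $x^{k+1}=P_{T(x^k)}(y^k)$ multiplies $s$ by
$$1-a\,\frac{\gamma-t+as^2/2}{1+a^2s^2}<-1 .$$
So an orbit can converge to the solution only if $s=0$ from some index on.

One could try other linearization points, more inner steps, or warm starts. The following definition covers all of these.

**Definition 3.3.** A *relaxed gradient projection method with schedule* $(\gamma_k,m_k)$ is a deterministic rule of the following form. At iteration $k$, it evaluates $c$ and one subgradient at no more than $m_k$ points, and sets
$$x^{k+1}=x^k-\gamma_k\nabla F(x^k)-n^k,\tag{3.1}$$
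where $n^k$ is a nonnegative linear combination of the subgradients obtained in iterations $0,\dots,k$. The points and the coefficients may depend in any way on $F$, $x^0$, $\nu$, $L_c$ and all earlier evaluations.

The projection of $y^k$ onto any intersection of computed halfspaces, or of nonnegative aggregates of them, has the form (3.1). So do the methods of [1, 2, 5] for (1.2), when their stepsizes and inner step counts are prescribed.

**Question.** For which schedules does some relaxed gradient projection method converge on every problem that satisfies Assumptions 2.5 and 2.6 with a given $\nu$?

In Example 3.1, the linearization point stays away from the solution. In Example 3.2, it reacts too strongly to the last iterate. An average of the iterates avoids both defects.

## 4. An Averaged Relaxed Projection Algorithm

For $m=m_k$ and $0\le i\le m$, put
$$\alpha_i=\frac{2i}{m(m+1)},\qquad\omega_i=\frac{i(i+1)}{m(m+1)},\qquad W_i=\Gamma_k+2\gamma_k\omega_i .$$
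Then $\omega_0=0$, $\omega_i=\omega_{i-1}+\alpha_i$ and $\omega_m=1$. We suppress the dependence of inner quantities on $k$.

**Algorithm 4.1.** (Averaged relaxed projection algorithm)

**Step 0:** Choose $x^0\in\mathscr H$, and set $v^0=x^0$ and $k=0$.

**Step 1:** Put $g^k=\nabla F(x^k)$, $y^k=x^k-\gamma_kg^k$, $z_0=x^k$ and $v_0=v^k$.

**Step 2:** For $i=1,\dots,m$, put $\theta_i=2\gamma_k\alpha_i/W_i$ and compute
$$\begin{cases}w_i=(1-\theta_i)v_{i-1}+\theta_iz_{i-1},\\[2pt] z_i=P_{T(w_i)}\Big(\dfrac2{i+1}\,y^k+\dfrac{i-1}{i+1}\,z_{i-1}\Big),\\[6pt] v_i=(1-\theta_i)v_{i-1}+\theta_iz_i .\end{cases}$$

**Step 3:** Set $x^{k+1}=z_m$ and $v^{k+1}=v_m$, increase $k$ by one, and go to Step 1.

**Remark 4.2.** (i) By (2.2), $\omega_iz_i=\alpha_iy^k+\omega_{i-1}z_{i-1}-\mu_i\xi_i$ with $\mu_i\ge0$ and $\xi_i\in\partial c(w_i)$. Summing over $i$ gives (3.1), so Algorithm 4.1 falls under Definition 3.3.

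(ii) For $\gamma_k=\gamma$ and $m_k=1$, the algorithm is simply
$$w^k=\frac{kv^k+2x^k}{k+2},\qquad x^{k+1}=P_{T(w^k)}\big(x^k-\gamma\nabla F(x^k)\big),\qquad v^{k+1}=\frac{kv^k+2x^{k+1}}{k+2}.\tag{4.1}$$

Assumptions 2.5–2.7 are in force in the lemmas of this section. Define
$$\bar z^k=\sum_{i=1}^m\alpha_iz_i,\qquad D_k=\sum_{i=1}^m\big(\alpha_i\|z_i-x^k\|^2+\omega_{i-1}\|z_i-z_{i-1}\|^2\big).$$
Since $1-\theta_i=W_{i-1}/W_i$ and the squared norm is convex, we have
$$(\Gamma_k+2\gamma_k)v^{k+1}=\Gamma_kv^k+2\gamma_k\bar z^k,\qquad\|\bar z^k-x^k\|^2\le D_k.\tag{4.2}$$

**Lemma 4.3.** *For every $u\in C$,*
$$\|x^{k+1}-u\|^2+2\gamma_k\langle g^k,\bar z^k-u\rangle+D_k\le\|x^k-u\|^2.\tag{4.3}$$

*Proof.* We have $u\in T(w_i)$ and $\alpha_i/\omega_i=2/(i+1)$. Hence (2.1) gives
$$\alpha_i\langle x^k-z_i,u-z_i\rangle+\omega_{i-1}\langle z_{i-1}-z_i,u-z_i\rangle+\gamma_k\alpha_i\langle g^k,z_i-u\rangle\le0 .$$
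By the identity $2\langle a-z,u-z\rangle=\|a-z\|^2+\|u-z\|^2-\|a-u\|^2$, this becomes
$$\begin{aligned}&\omega_i\|z_i-u\|^2-\omega_{i-1}\|z_{i-1}-u\|^2+2\gamma_k\alpha_i\langle g^k,z_i-u\rangle\\&\qquad+\alpha_i\|z_i-x^k\|^2+\omega_{i-1}\|z_i-z_{i-1}\|^2\le\alpha_i\|x^k-u\|^2 .\end{aligned}$$
Summing over $i$ proves (4.3). □

The next lemma is the only place where (2.5) is used.

**Lemma 4.4.** *There are numbers $E_k\ge0$ such that*
$$(\Gamma_k+2\gamma_k)\,c_+(v^{k+1})\le\Gamma_k\,c_+(v^k)+E_k,\qquad k\ge0.\tag{4.4}$$
*Moreover, for each $\delta>0$ there is a constant $K_\delta$ with*
$$E_k\le\delta D_k+K_\delta\beta_k^q\quad\text{for all large }k.\tag{4.5}$$

*Proof.* Let $\ell_i\le c$ be the affine function that defines $T(w_i)$. Since $\ell_i(z_i)\le0$, we have $\ell_i(v_i)\le(1-\theta_i)c(v_{i-1})$. Put
$$t_i=\alpha_i\|z_i-z_{i-1}\|,\qquad r_i=\|v_i-w_i\|=2\gamma_kt_i/W_i .$$
By (2.6),
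$$c(v_i)\le(1-\theta_i)c(v_{i-1})+L_c(r_i^{1+\nu}+r_i^2).\tag{4.6}$$
Take positive parts, multiply by $W_i$ and sum over $i$. This gives (4.4) with
$$E_k=L_c\sum_{i=1}^mW_i(r_i^{1+\nu}+r_i^2).$$

We have $\alpha_1^2\le8\alpha_1/m^2$, and $\alpha_i^2\le8\omega_{i-1}/m^2$ for $i\ge2$. As $z_0=x^k$, it follows that $\sum_it_i^2\le8D_k/m^2$. Hölder's inequality then yields
$$\sum_it_i^{1+\nu}\le m^{(1-\nu)/2}\Big(\sum_it_i^2\Big)^{(1+\nu)/2}\le8\,m^{-(1+3\nu)/2}D_k^{(1+\nu)/2}.$$
For $k\ge1$ we have $W_i\ge\Gamma_k\ge k\gamma_k$. Therefore $W_ir_i^{1+\nu}\le4\gamma_kk^{-\nu}t_i^{1+\nu}$ and $W_ir_i^2\le4\gamma_kt_i^2/k$, so that
$$E_k\le32L_c\Big(\beta_kD_k^{(1+\nu)/2}+\frac{\gamma_0}kD_k\Big).$$
Young's inequality with the conjugate exponents $q$ and $2/(1+\nu)$ gives (4.5). □

Fix $x^*\in\Omega$, and let $\lambda$ be given by Lemma 2.8(ii) with $f=\nabla F$. Define
$$\varphi(x)=\langle\nabla F(x^*),x-x^*\rangle+\lambda c_+(x),\qquad\Phi(x)=F(x)-F^*+\lambda c_+(x).$$
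Then $\Phi\ge\varphi\ge c_+\ge0$, and $\Phi$ vanishes exactly on $\Omega$.

**Lemma 4.5.** *Assume* (1.5). *Then $\sum_kD_k<\infty$ and $\sum_kE_k<\infty$, and the sequences $\{x^k\}$ and $\{\bar z^k\}$ are bounded.*

*Proof.* Write $g^*=\nabla F(x^*)$. By (2.3) and (4.2),
$$\langle g^k-g^*,\bar z^k-x^*\rangle\ge\tfrac1L\|g^k-g^*\|^2+\langle g^k-g^*,\bar z^k-x^k\rangle\ge-\tfrac L4D_k .$$
By (4.2), (4.4) and $\varphi\ge0$,
$$2\gamma_k\langle g^*,\bar z^k-x^*\rangle\ge\Gamma_{k+1}\varphi(v^{k+1})-\Gamma_k\varphi(v^k)-\lambda E_k .$$
Put $U_k=\|x^k-x^*\|^2+\Gamma_k\varphi(v^k)$ and $\sigma=1-\gamma_0L/2>0$. Inserting both estimates into (4.3) with $u=x^*$, we get
$$U_{k+1}\le U_k-\sigma D_k+\lambda E_k .$$
Use (4.5) with $\delta=\sigma/(2\lambda)$ and apply Lemma 2.3. It follows that $\{U_k\}$ is bounded and $\sum_kD_k<\infty$. The other claims follow from (4.5) and (4.2). □

Put $R_k=\Gamma_k\Phi(v^k)$.

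**Lemma 4.6.** *Assume* (1.5). *Then $\sum_k\gamma_k\Phi(v^{k+1})<\infty$, and $\{\|x^k-u\|^2+R_k\}$ converges for every $u\in\Omega$.*

*Proof.* By the convexity of $F$, (4.2) and (4.4),
$$2\gamma_k\big(F(\bar z^k)-F^*\big)\ge R_{k+1}-R_k+\gamma_k\Phi(v^{k+1})-\lambda E_k .$$
Let $\varepsilon_k=\gamma_0LD_k+\lambda E_k$, which is summable by Lemma 4.5. Using (2.4), we obtain for every $u\in\mathscr H$
$$2\gamma_k\langle g^k,\bar z^k-u\rangle\ge R_{k+1}-R_k+\gamma_k\Phi(v^{k+1})-2\gamma_k\big(F(u)-F^*\big)-\varepsilon_k.\tag{4.7}$$
For $u\in\Omega$, (4.3) and (4.7) give
$$\|x^{k+1}-u\|^2+R_{k+1}\le\|x^k-u\|^2+R_k-\gamma_k\Phi(v^{k+1})+\varepsilon_k .$$
Lemma 2.3 completes the proof. □

It remains to show that the iterates follow their averages.

**Lemma 4.7.** *Assume* (1.5). *Then $\|x^k-v^k\|\to0$ and $R_k\to0$.*

*Proof.* Put $\eta_k=\eta(v^k)$. By Lemma 4.6, the inequality $c_+\le\Phi$ and (4.4),
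$$\sum_k\gamma_k\eta_{k+1}<\infty,\qquad\eta_{k+1}\le\eta_k+\frac{E_k}{\gamma_0|c(\hat x)|}.\tag{4.8}$$
The function
$$\Lambda_k(u)=\|x^{k+1}-u\|^2-\|x^k-u\|^2+2\gamma_k\langle g^k,\bar z^k-u\rangle$$
is affine in $u$, and it is nonpositive on $C$ by (4.3). Lemma 2.8(i) therefore gives
$$\Lambda_k(v^{k+1})+\eta_{k+1}\Lambda_k(\hat x)\le0.\tag{4.9}$$

We estimate the terms of (4.9). From (4.7) and $F-F^*\le\Phi$,
$$2\gamma_k\langle g^k,\bar z^k-v^{k+1}\rangle\ge R_{k+1}-R_k-\gamma_k\Phi(v^{k+1})-\varepsilon_k .$$
Let $\Theta_k=2\gamma_k/(\Gamma_k+2\gamma_k)$. By (4.2) and convexity,
$$\|x^k-v^{k+1}\|^2\le(1-\Theta_k)\|x^k-v^k\|^2+D_k .$$
By (4.8) and Lemma 4.5, the sequence $\gamma_k\eta_{k+1}|\langle g^k,\bar z^k-\hat x\rangle|$ is summable. So is the positive part of $(\eta_{k+1}-\eta_k)\|x^k-\hat x\|^2$. Now set
$$V_k=\|x^k-v^k\|^2+\eta_k\|x^k-\hat x\|^2+R_k .$$
Then (4.9) implies
$$V_{k+1}\le V_k-\Theta_k\|x^k-v^k\|^2+\varepsilon_k'$$
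with a summable sequence $\varepsilon'_k\ge0$. By Lemma 2.3, $\{V_k\}$ converges and $\sum_k\Theta_k\|x^k-v^k\|^2<\infty$.

Since $\{\gamma_k\}$ is nonincreasing, we have for $k\ge1$
$$\Theta_kR_k\le2\gamma_{k-1}\Phi(v^k),\qquad\Theta_k\eta_k\le2\gamma_{k-1}\eta_k/\gamma_0 .$$
Both right-hand sides are summable, so $\sum_k\Theta_kV_k<\infty$. On the other hand, $\Theta_k\ge\gamma_k/\Gamma_{k+1}$, and hence $\sum_k\Theta_k=\infty$ by Lemma 2.4. Therefore $V_k\to0$. □

**Theorem 4.8.** *Let Assumptions 2.5–2.7 and condition* (1.5) *hold. Then the sequence $\{x^k\}$ generated by Algorithm 4.1 converges weakly to a solution of* (1.2). *Moreover, $\|x^k-v^k\|\to0$ and*
$$|F(v^k)-F^*|+c_+(v^k)=o(1/\Gamma_k).\tag{4.10}$$

*Proof.* By Lemma 4.7, $\Phi(v^k)=o(1/\Gamma_k)$. This gives (4.10), because $c_+\le\Phi$ and $|F-F^*|\le(1+\lambda)\Phi$. The function $\Phi$ is weakly lower semicontinuous and $\|x^k-v^k\|\to0$. Hence every weak sequential cluster point of $\{x^k\}$ lies in $\Omega$. By Lemmas 4.6 and 4.7, $\{\|x^k-u\|\}$ converges for each $u\in\Omega$. Lemma 2.2 now applies. □

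Since $\nu q>1$ exactly when $\nu>1/3$, we obtain the following result for one inner step.

**Corollary 4.9.** *Let Assumptions 2.5 and 2.6 hold with $\nu>1/3$. Then, for every $\gamma\in(0,2/L)$, the sequence $\{x^k\}$ generated by* (4.1) *converges weakly to a solution of* (1.2), *and $|F(v^k)-F^*|+c_+(v^k)=o(1/k)$.*

This covers Examples 3.1 and 3.2, as well as the constant stepsize test problem in [5, Example 3.4].

**Remark 4.10.** Let $c=\max\{c_1,\dots,c_r\}$, where $c(\hat x)<0$ and each continuous convex function $c_l$ satisfies (2.5). Replace $T(w)$ by the intersection of the $r$ corresponding halfspaces. Then (4.6) holds for each $c_l$, and hence for $c$. Theorem 4.8 remains valid with the same proof.

## 5. Necessity of the Condition

In this section, $\mathscr H$ is infinite-dimensional, Assumption 2.7 holds, and $\sum_k\beta_k^q=\infty$. For a given method, we construct one problem on which its iterates are unbounded.

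Let $N_0=0$ and $N_{k+1}=N_k+m_k$. Put
$$a_j=\gamma_k/m_k\quad\text{for }N_k<j\le N_{k+1}.$$
The sequence $\{a_j\}_{j\ge1}$ is nonincreasing, and $\sum_{j\le N_k}a_j=\Gamma_k$.

**Lemma 5.1.** *There is a strictly decreasing sequence $b_j\to0$ such that, with $d_j=b_j-b_{j+1}$ and $\kappa_j=d_j^{\nu/(1+\nu)}$,*
$$\sum_ja_jb_j=\infty\qquad\text{and}\qquad\sum_j(b_j/\kappa_j)^2<\infty.\tag{5.1}$$

*Proof.* Let $\rho_j=a_jj^{-\nu}$ and $S_j=\rho_1^q+\dots+\rho_j^q$. For $k\ge1$ we have $N_{k+1}\le2km_k$, and so
$$\sum_{N_k<j\le N_{k+1}}\rho_j^q\ge m_k\Big(\frac{\gamma_k}{m_k(2km_k)^\nu}\Big)^q=2^{-\nu q}\beta_k^q .$$
Thus $S_j\to\infty$. Define
$$b_j=j^{-\nu}\rho_j^{q-1}/S_j .$$
Then $j^\nu b_j$ decreases strictly to zero, and so does $b_j$. Since $a_jb_j=\rho_j^q/S_j$, the first series in (5.1) diverges by Lemma 2.4.

Next, $b_{j+1}\le b_j\big(j/(j+1)\big)^\nu\le b_j\big(1-\nu/(j+1)\big)$, so $d_j\ge\nu b_j/(2j)$. Consequently
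$$(b_j/\kappa_j)^2\le K\,(j^\nu b_j)^{2/(1+\nu)}=K\,\rho_j^q\big/S_j^{2/(1+\nu)} .$$
Here $K=(2/\nu)^{2\nu/(1+\nu)}$ if $\nu>0$. If $\nu=0$, then $\kappa_j=1$ and $K=1$. As $2/(1+\nu)>1$, the second series converges by Lemma 2.4. □

Let $\{e_j\}_{j\ge0}$ be an orthonormal sequence, to be chosen later. Let $\Delta$ be the set of sequences $p=(p_j)_{j\ge1}$ with $p_j\ge0$ and $\sum_jp_j\le1$. Define
$$h(x)=\max_{p\in\Delta}J(p,x),\qquad J(p,x)=\sum_{j\ge1}\Big(p_j\big(\kappa_j\langle e_j,x\rangle+b_j\big)-\frac{d_j}2p_j^2\Big).\tag{5.2}$$

**Lemma 5.2.** *The maximum in* (5.2) *is attained at a unique point $p(x)$, and the following statements hold.*

(i) *The function $h$ is nonnegative, convex and Lipschitz continuous. Its only subgradient at $x$ is $g(x)=\sum_j\kappa_jp_j(x)e_j$, and*
$$\|g(x)-g(x')\|\le\sqrt2\,\|x-x'\|^\nu.\tag{5.3}$$

(ii) *If $i\ge1$ and $\langle e_j,x\rangle=0$ for all $j\ge i$, then $p_j(x)=0$ for $j>i$ and $\sum_{j\le i}p_j(x)=1$.*

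*Proof.* The set $\Delta$ is compact in the product topology. The coefficients in (5.2) tend to zero, so the series converges uniformly on $\Delta$. Thus $J(\cdot,x)$ is continuous and strictly concave, and it has a unique maximizer.

(i) Taking $p=0$ shows that $h\ge0$. The function $h$ is a maximum of affine functions whose slopes have norm at most $\sup_j\kappa_j$. Hence it is convex and Lipschitz continuous, and $g(x)\in\partial h(x)$.

Put $s_j=p_j(x)-p_j(x')$, so that $\sum_js_j^2\le2$. Adding the first-order optimality conditions of $p(x)$ and $p(x')$ gives
$$\sum_jd_js_j^2\le\langle g(x)-g(x'),x-x'\rangle.\tag{5.4}$$
For $\nu=0$, (5.3) is immediate. For $\nu>0$, Hölder's inequality and (5.4) give
$$\|g(x)-g(x')\|^2=\sum_jd_j^{\frac{2\nu}{1+\nu}}s_j^2\le2^{\frac{1-\nu}{1+\nu}}\big(\|g(x)-g(x')\|\,\|x-x'\|\big)^{\frac{2\nu}{1+\nu}},$$
which implies (5.3).

By (5.4), each $p_j(\cdot)$ is continuous. Since $g$ is bounded, it is norm-to-weak continuous. If $\xi\in\partial h(x)$, then $\langle g(x+tu)-\xi,u\rangle\ge0$ for all $u\in\mathscr H$ and $t>0$. Letting $t\to0$ shows that $\xi=g(x)$.

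(ii) Write $p=p(x)$. Suppose that $p_j>0$ for some $j>i$, or that $\sum_jp_j<1$. Then $p_i<1$, so the partial derivative of $J$ in $p_i$ is
$$b_i-d_ip_i>b_{i+1}>0 .$$
The partial derivative in any $p_j$ with $j>i$ is at most $b_{i+1}$. Hence $J$ increases if a small amount is moved to $p_i$, either from such a $p_j$ or from the unused mass. This contradicts maximality. □

**Theorem 5.3.** *Let $\mathscr H$ be infinite-dimensional, let $\nu\in[0,1)$, and let Assumption 2.7 hold. Suppose that* (1.5) *fails. Then, for every relaxed gradient projection method with schedule $(\gamma_k,m_k)$, there are a linear function $F$ and a Lipschitz continuous convex function $c$ satisfying Assumptions 2.5 and 2.6 for which the iterates starting from $x^0=0$ are unbounded.*

*Proof.* Fix a unit vector $e_0$. We use
$$F(x)=\langle e_0,x\rangle,\qquad c(x)=h(x)-\langle e_0,x\rangle .$$
For any choice of the orthonormal sequence, (2.5) holds with $L_c=\sqrt2$, and $c(te_0)=h(0)-t<0$ for large $t$. On $C$ we have $F\ge h\ge0$. By (5.1), the point
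$$x^*=-\sum_{j\ge1}(b_j/\kappa_j)e_j$$
belongs to $\mathscr H$. It satisfies $h(x^*)=F(x^*)=0$, so it is a solution.

We choose $e_1,e_2,\dots$ while running the method. By adding unused evaluations, we may assume that iteration $k$ makes exactly $m_k$ of them. Number all evaluation points consecutively as $w_1,w_2,\dots$. When $w_i$ is requested, choose a unit vector
$$e_i\perp\{e_0,\dots,e_{i-1},w_1,\dots,w_i\}.$$
Return the value and the subgradient of $c$ obtained by restricting (5.2) to $p_1,\dots,p_i$. Every $e_j$ with $j\ge i$ is orthogonal to $w_i$. By Lemma 5.2, the answers are therefore the true value and the unique subgradient of the final function $c$. Since the method is deterministic, the run just described is its run on this problem.

By Lemma 5.2(ii), the $i$th subgradient is
$$\sum_{j\le i}\kappa_jp_j(w_i)e_j-e_0,\qquad\text{where }\sum_{j\le i}p_j(w_i)=1 .$$
Hence (3.1) gives
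$$x^k=\Big(\sum_j\pi_j^k-\Gamma_k\Big)e_0-\sum_j\kappa_j\pi_j^ke_j ,$$
where the numbers $\pi_j^k\ge0$ are nondecreasing in $k$ and vanish for $j>N_k$.

Suppose that $\|x^k\|\le B$ for all $k$. Then the limits $\pi_j=\lim_k\pi_j^k$ satisfy $\sum_j\kappa_j^2\pi_j^2\le B^2$. By the Cauchy–Schwarz inequality,
$$\sum_jb_j\pi_j\le B\|x^*\|.$$
For $N_k\le N<N_{k+1}$, the $e_0$-component of $x^k$ gives
$$\sum_{j\le N}(a_j-\pi_j)\le\Gamma_{k+1}-\sum_j\pi_j^k\le\gamma_0+B .$$
Since $\{b_j\}$ is positive and decreasing, summation by parts yields $\sum_{j\le N}b_j(a_j-\pi_j)\le b_1(\gamma_0+B)$ for all $N$. Thus
$$\sum_ja_jb_j\le B\|x^*\|+b_1(\gamma_0+B),$$
which contradicts (5.1). □

Weakly convergent sequences are bounded. Theorems 4.8 and 5.3, together with Remark 4.2(i), therefore answer the question of Section 3.

**Theorem 5.4.** *Let $\mathscr H$ be infinite-dimensional, fix $L>0$ and $\nu\in[0,1)$, and let Assumption 2.7 hold. Consider all problems satisfying Assumptions 2.5 and 2.6 with these $L$ and $\nu$, and all starting points. The following statements are equivalent.*

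(i) *Condition* (1.5) *holds.*

(ii) *Algorithm 4.1 always converges weakly to a solution.*

(iii) *Some relaxed gradient projection method with schedule $(\gamma_k,m_k)$ always has bounded iterates.*

**Remark 5.5.** Condition (1.5) takes the following special forms.

(i) For a constant stepsize and bounded $m_k$, it reads $\nu>1/3$. The endpoint $\nu=1/3$ is excluded, and no fixed number of inner steps gives a better threshold than one step.

(ii) For $\nu=0$, it reads $\sum_k\gamma_k^2/m_k<\infty$. When $m_k=1$, this is the familiar square summability of the stepsizes.

(iii) If $\gamma_k$ is of order $k^{-a}$ and $m_k$ is of order $k^b$, with $0\le a\le1$ and $b\ge0$, it reads $2a+(1+3\nu)b>1-3\nu$.

## 6. Some Applications

### 6.1. The monotone variational inequality

We combine (4.1) with Tseng's correction [22] and Halpern's anchor [14]. The resulting method uses one halfspace per iteration, and its stepsize does not depend on $c$.

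**Algorithm 6.1.** Choose $x^0=v^0\in\mathscr H$. For $k\ge0$, compute
$$\begin{cases}w^k=\dfrac{kv^k+2x^k}{k+2},\qquad z^k=P_{T(w^k)}\big(x^k-\gamma f(x^k)\big),\qquad v^{k+1}=\dfrac{kv^k+2z^k}{k+2},\\[8pt] \tilde x^k=z^k-\gamma\big(f(z^k)-f(x^k)\big),\qquad x^{k+1}=\dfrac{x^0+(k+1)\tilde x^k}{k+2}.\end{cases}$$

**Theorem 6.2.** *Let $f:\mathscr H\to\mathscr H$ be monotone and $L$-Lipschitz continuous, and let the solution set $\Omega_f$ of* (1.1) *be nonempty. Let Assumption 2.5 hold with $\nu>1/3$, and let $\gamma\in(0,1/L)$. Then the sequence $\{x^k\}$ generated by Algorithm 6.1 converges strongly to $x^*=P_{\Omega_f}(x^0)$.*

*Proof.* By Minty's lemma, $\Omega_f$ consists of the points $x\in C$ with $\langle f(u),x-u\rangle\le0$ for all $u\in C$. In particular, it is closed and convex.

The proofs of Lemmas 4.3 and 4.4 concern one pass through Step 2 and do not use that $g^k$ is a gradient. They apply here with $m_k=1$, $g^k=f(x^k)$ and $D_k=\|z^k-x^k\|^2$, and with $z^k$ in place of both $x^{k+1}$ and $\bar z^k$.

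Put $\sigma=1-\gamma^2L^2$. Expand $\|\tilde x^k-u\|^2$, and use (4.3), the Lipschitz continuity and the monotonicity of $f$. For $u\in C$ we get
$$\|\tilde x^k-u\|^2\le\|x^k-u\|^2-\sigma D_k-2\gamma\langle f(u),z^k-u\rangle .$$
The definition of $x^{k+1}$ gives
$$(k+2)\|x^{k+1}-u\|^2+\|x^{k+1}-x^0\|^2\le\|x^0-u\|^2+(k+1)\|\tilde x^k-u\|^2 .$$
Let $\Sigma_N=\sum_{k<N}(k+1)D_k$, and note that $2\sum_{k<N}(k+1)z^k=N(N+1)v^N$. Combining the last two inequalities and summing over $k<N$, we obtain
$$\|x^N-u\|^2+\frac1{N+1}\sum_{k=0}^N\|x^k-x^0\|^2+\frac{\sigma\Sigma_N}{N+1}+\gamma N\langle f(u),v^N-u\rangle\le\|x^0-u\|^2.\tag{6.1}$$

Next, multiply (4.4) by $k+1$ and sum. Since $\nu q>1$, we have $(k+1)\beta_k^q\to0$. Thus (4.5) gives, for each $\delta>0$,
$$\gamma N\,c_+(v^N)\le\frac{\delta\Sigma_N}{N+1}+o(1).\tag{6.2}$$
Take $u=x^*$ in (6.1). Apply Lemma 2.8(ii), and then (6.2) with $\delta=\sigma/(2\lambda)$. This yields
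$$\|x^N-x^*\|^2+\frac1{N+1}\sum_{k=0}^N\|x^k-x^0\|^2+\frac{\sigma\Sigma_N}{2(N+1)}\le\|x^0-x^*\|^2+o(1).\tag{6.3}$$
Hence $\{x^k\}$ is bounded and $\Sigma_N=O(N)$. It follows that $\{z^k\}$ and $\{v^k\}$ are bounded. By (6.2), $c_+(v^N)\to0$. By (6.1), $\limsup_N\langle f(u),v^N-u\rangle\le0$ for all $u\in C$. So every weak sequential cluster point of $\{v^N\}$ lies in $\Omega_f$.

The affine function $\psi(x)=\langle x^*-x^0,x-x^*\rangle$ is nonnegative on $\Omega_f$ by (2.1). Therefore $\liminf_N\psi(v^N)\ge0$. Moreover,
$$\frac1N\sum_{k<N}z^k=\frac12v^N+\frac1{2N}\sum_{k=1}^Nv^k,\qquad\frac1N\sum_{k<N}\|z^k-x^k\|\le\frac1N\Big(\Sigma_N\sum_{k<N}\frac1{k+1}\Big)^{1/2}\to0 .$$
Consequently $\liminf_N\frac1N\sum_{k<N}\psi(x^k)\ge0$. Since $\|x^k-x^0\|^2\ge\|x^*-x^0\|^2+2\psi(x^k)$, inequality (6.3) shows that $x^N\to x^*$. □

### 6.2. The outer approximation method

The inner loop used in [2, 5], stopped after $m_k$ steps, is
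$$p_0=y^k,\qquad p_{n+1}=P_{H_n\cap T(p_n)}(p_0),\qquad x^{k+1}=p_{m_k},\tag{6.4}$$
where $H_n=\{p:\langle p-p_n,p_0-p_n\rangle\le0\}$. Under an error bound for $c$, its error after $m$ steps is $O(m^{-1/2})$; see Pang [23]. Summability of these error bounds would require $\sum_km_k^{-1/2}<\infty$. We show that $\sum_k1/m_k<\infty$ is enough. So, for general Lipschitz constraints in infinite dimensions, this loop already attains the threshold of Theorem 5.3.

**Theorem 6.3.** *Let Assumption 2.6 hold, let $c$ be $G$-Lipschitz continuous with $c(\hat x)<0$ for some $\hat x$, and let $\gamma_k=\gamma\in(0,2/L)$. If $\sum_k1/m_k<\infty$, then the sequence generated by* (6.4) *converges weakly to a solution of* (1.2). *If $\mathscr H$ is infinite-dimensional, $\{m_k\}$ is nondecreasing and $\sum_k1/m_k=\infty$, then it is unbounded for some such problem.*

*Proof.* The second claim is Theorem 5.3 with $\nu=0$. We prove the first.

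By induction and (2.1), $C\subset H_n$ for all $n$. Hence
$$\|p_n-u\|^2\le\|y^k-u\|^2-\|y^k-p_n\|^2,\qquad u\in C.\tag{6.5}$$
Put $r^k=y^k-P_C(y^k)$ and $\delta_n=\|r^k\|^2-\|y^k-p_n\|^2\ge0$. Since $p_{n+1}\in H_n\cap T(p_n)$, we have
$$\delta_n-\delta_{n+1}\ge\|p_{n+1}-p_n\|^2\ge c_+(p_n)^2/G^2 .$$
By the triangle inequality, Lemma 2.8(i) and (6.5),
$$\delta_n\le2\|r^k\|\operatorname{dist}(p_n,C)\le2\|r^k\|\,\eta(p_n)\,\|y^k-\hat x\| .$$
Thus $\delta_n^2\le K_k\|r^k\|^2(\delta_n-\delta_{n+1})$, where $K_k=1+4G^2\|y^k-\hat x\|^2/c(\hat x)^2$. As long as $\delta_{n+1}>0$, this gives $1/\delta_{n+1}\ge1/\delta_n+1/(K_k\|r^k\|^2)$. Since $\delta_0=\|r^k\|^2$, we conclude that
$$\delta_{m_k}\le\frac{K_k}{K_k+m_k}\|r^k\|^2 .$$

Let $x^*\in\Omega$, $g^k=\nabla F(x^k)$, $g^*=\nabla F(x^*)$ and $r^*=-\gamma g^*$. Since $\langle r^*,P_C(y^k)-x^*\rangle\le0$,
$$\|y^k-x^*\|^2-\|r^k\|^2\le\|y^k-x^*-r^*\|^2-\|r^k-r^*\|^2 .$$
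Together with (6.5) and (2.3), this yields
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma\Big(\frac2L-\gamma\Big)\|g^k-g^*\|^2-\|r^k-r^*\|^2+\frac{K_k\|r^k\|^2}{K_k+m_k}.\tag{6.6}$$
By Young's inequality, the sum of the last two terms is at most $K_k\|r^*\|^2/m_k$. Also, $K_k$ is bounded by a constant multiple of $1+\|x^k-x^*\|^2$. Since $\sum_k1/m_k<\infty$, the sequence $\{x^k\}$ is bounded.

The last term of (6.6) is therefore summable. By Lemma 2.3, $\{\|x^k-x^*\|\}$ converges, $g^k\to g^*$ and $r^k\to r^*$. Hence
$$x^k-P_C\big(x^k-\gamma\nabla F(x^k)\big)=\gamma g^k+r^k\to0 .$$
The mapping $P_C(I-\gamma\nabla F)$ is nonexpansive and has fixed point set $\Omega$. By the demiclosedness principle [20], all weak sequential cluster points of $\{x^k\}$ lie in $\Omega$. Lemma 2.2 completes the proof. □

### 6.3. Split feasibility and split equality problems

Let $A$ be a nonzero bounded linear operator from $\mathscr H$ to another Hilbert space, and let $Q$ be a nonempty closed convex subset of that space. The split feasibility problem [24] asks for $x\in C$ with $Ax\in Q$. The relaxed methods in [5] assume that such a point exists, which may fail for noisy data. Theorem 4.8 with $F(x)=\frac12\|(I-P_Q)Ax\|^2$ does not require consistency, although it uses the exact projection $P_Q$.

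**Corollary 6.4.** *Let Assumptions 2.5 and 2.7 hold with $L=\|A\|^2$, and let* (1.5) *hold. Suppose that $\operatorname{dist}(Ax,Q)$ attains its minimum over $C$. Then Algorithm 4.1 with $g^k=A^*(I-P_Q)Ax^k$ converges weakly to a minimizer.*

For example, take $Q=\{b\}$ and $c(x)=\sum_i|x_i|^p-\tau$ on $\mathbb R^n$, with $\tau>0$. If $4/3<p\le2$, a constant stepsize and one halfspace per iteration suffice. For the LASSO problem, where $p=1$, the condition $\sum_k\gamma_k^2/m_k<\infty$ suffices.

The split equality problem [25] is treated in the same way, by minimizing $\frac12\|Ax-By\|^2$ over $C\times Q$ with $L=\|A\|^2+\|B\|^2$. If both sets are level sets satisfying Assumption 2.5 and the minimum is attained, Remark 4.10 applies. Each inner step then consists of two independent halfspace projections.

## 7. Concluding Remarks

Starting from a question of Dong, Ke, He and Qin [5], we determined when the projection in the gradient projection method can be replaced by finitely many subgradient halfspaces per iteration. For monotone schedules in an infinite-dimensional Hilbert space, under Slater's condition and (2.5), condition (1.5) is necessary and sufficient within the class of Definition 3.3. One explicit algorithm attains it for every $\nu\in[0,1)$.

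The sufficiency holds in every Hilbert space. The counterexample uses infinitely many dimensions and an unbounded feasible set, so we make no claim of necessity in a fixed finite dimension or for bounded $C$. The necessity also does not cover methods outside Definition 3.3, such as Algorithm 6.1. The estimate (4.10) is asymptotic, and we have not tested the algorithms numerically.

## References

[1] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986), 58-70.

[2] M. Barlaud, W. Belhajali, P.L. Combettes, L. Fillatre, Classification and regression using an outer approximation projection-gradient method, IEEE Trans. Signal Process. 65 (2017), 4635-4644.

[3] Y. Haugazeau, Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes, Thèse, Université de Paris, 1968.

[4] P.L. Combettes, V.R. Wajs, Signal recovery by proximal forward-backward splitting, Multiscale Model. Simul. 4 (2005), 1168-1200.

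[5] Q.L. Dong, S.H. Ke, S. He, X. Qin, A new relaxed projection and its applications, J. Nonlinear Funct. Anal. 2021 (2021), Article ID 19.

[6] Q. Yang, On variable-step relaxed projection algorithm for variational inequalities, J. Math. Anal. Appl. 302 (2005), 166-179.

[7] J.Y. Bello Cruz, A.N. Iusem, Convergence of direct methods for paramonotone variational inequalities, Comput. Optim. Appl. 46 (2010), 247-263.

[8] A. Nedić, Random algorithms for convex minimization problems, Math. Program. 129 (2011), 225-253.

[9] A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities in Hilbert space, Optimization 66 (2017), 417-437.

[10] S. He, T. Wu, A modified subgradient extragradient method for solving monotone variational inequalities, J. Inequal. Appl. 2017 (2017), 89.

[11] Z. Zhang, G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained smooth optimization, arXiv:2210.05807, 2022.

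[12] Y. Wu, Q. Luo, Y. Ouyang, Parameter-free first-order method for constrained variational inequalities, arXiv:2611.00229, 2026.

[13] A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, SIAM J. Optim. 16 (2006), 697-725.

[14] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957-961.

[15] G. Lan, Gradient sliding for composite optimization, Math. Program. 159 (2016), 201-235.

[16] H. Attouch, J. Peypouquet, The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, SIAM J. Optim. 26 (2016), 1824-1834.

[17] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[18] Y. Nesterov, Universal gradient methods for convex optimization problems, Math. Program. 152 (2015), 381-404.

[19] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015), 1-14.

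[20] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, New York, 2017.

[21] K. Knopp, Theory and Application of Infinite Series, 2nd ed., Blackie, London, 1951.

[22] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431-446.

[23] C.H.J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247, 2015.

[24] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[25] A. Moudafi, A relaxed alternating CQ-algorithm for convex feasibility problems, Nonlinear Anal. 79 (2013), 117-121.
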